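# The price of characteristic events in observable operator models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic learning algorithm for observable operator models (OOMs) reads an $m$-dimensional process through a partition of its futures into $m$ characteristic events. The efficiency sharpening (ES) algorithm replaces these events by the reverse characterizer, which has the least variance. We ask how much this gains when the events are chosen in the best possible way. For a fixed word length with $\kappa$ possible words, the reverse characterizer is an average of event characterizers, and the worst-case gain is exactly $\kappa-m+1$. For unrestricted length, with errors measured in total variation, every stationary process has characteristic events of variance $O(m^2/\ln m)$. Some binary processes admit no better events, while reverse characterizers achieve $O(m)$. With $n\ge m$ events the sharp order is $m^2/\min\{m,\ln n\}$. For learning from independent samples over a fixed alphabet, the best events have worst-case asymptotic squared model error of order $m^4/\ln^2m$, whatever the condition number of the process. The upper bounds come from a theorem on quantizing a linear family of distributions with only as many cells as it has dimensions.

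## 1 Introduction

An OOM describes a stationary symbol process by one linear operator per symbol [12]. To learn these operators, one must turn observed continuations of a past into estimates of a state. The classical device is a partition of the continuations into $m$ *characteristic events*, whose probabilities then serve as the coordinates of the state.

Jaeger et al. [13] generalized events to *characterizers*, proved that the reverse characterizer has the least variance, and built the ES algorithm on this fact. Their result does not say by how much the events lose. ES might be a convenient way around a hard search for good events, or it might achieve something that no events can.

We show that the second is the case, and we determine the size of the effect:

- At a fixed word length, the reverse characterizer is an average of event characterizers. We find the exact worst-case ratio of the variances.
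- Every process has $m$ events of variance $O(m^2/\ln m)$. No mixing, positivity or conditioning assumption is needed.
- This order cannot be improved, even with polynomially many events. Matching the reverse characterizer can require exponentially many.

The results have limits. Like the optimality theorem of [13], they compare characterizers that are adapted to the true process. The events of variance $O(m^2/\ln m)$ may consist of long words. Our statements about whole models are asymptotic and assume independent training windows.

The paper has two parts. Sections 2 and 3 fix the problem and review earlier work. Sections 4 through 7 contain the results, ending with a case study that supplies the lower bounds. The longer proofs are in the appendices.

## 2 Characterizers and Their Errors

Let $P$ be a stationary process over an alphabet $O$ of size $\alpha$. For $P(\bar a)>0$, the state $w_{\bar a}=P(\cdot\mid\bar a)$ is a probability measure on $O^\infty$. The states span a space $F$ of signed measures, whose dimension $m$ is the dimension of the process. We assume $2\le m<\infty$ and write $d=m-1$.

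The observable operators act by $(\tau_xw)(\bar b)=w(x\bar b)$, the initial state is $w_0=P$, and $\mathbf 1w$ is the total mass of $w$. Every minimal matrix OOM is this structure written in some basis. We use the total variation norm

$$\|w\|=\lim_{k\to\infty}\sum_{\bar b\in O^k}|w(\bar b)|.$$

For a probability measure $Q$ we put $\|w\|_Q^2=\int(dw/dQ)^2dQ$, so that $\|w\|\le\|w\|_Q$. Words of probability zero are ignored.

**Definition 1** *A* characterizer *of length $k$ is a map $c:O^k\to F$ whose values have total mass 1 and which satisfies*

$$\sum_{\bar b\in O^k}w(\bar b)\,c(\bar b)=w\qquad\text{for all }w\in F.\tag{1}$$

*Its* size *is the number of its distinct values.*

This is the notion of [13], stated without coordinates. By (1) the size is at least $m$. If it equals $m$, the values $e_1,\dots,e_m$ form a basis, and the sets $B_i=c^{-1}(e_i)$ satisfy $e_j(B_i)=\delta_{ij}$. Thus *characterizers of size $m$ are the same thing as characteristic events*, and the $e_i$ are the unit vectors of the corresponding interpretable OOM.

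Suppose that $k$ is large enough for $|w|_k^2=\sum_{\bar b\in O^k}w(\bar b)^2/P(\bar b)$ to define a norm on $F$. Let $u_1,\dots,u_m$ be an orthonormal basis for it. The *reverse characterizer* of [13] is

$$c^r_k(\bar b)=\sum_{i=1}^m\frac{u_i(\bar b)}{P(\bar b)}\,u_i .\tag{2}$$

Let $\bar a$ range over the words of some fixed length whose states span $F$. Given a Euclidean norm $|\cdot|$ on $F$, the criterion of [13] is

$$\xi(c)=\sum_{\bar a,\bar b}P(\bar a\bar b)\,|c(\bar b)-w_{\bar a}|^2 .$$

By [13, Proposition 15], $c_k^r$ minimizes $\xi$ among characterizers of length $k$.

The value of $\xi$ depends on the coordinates. For an intrinsic version, estimate $w_{\bar a}$ from $T$ independent continuations $\bar b_1,\dots,\bar b_T$ of $\bar a$, and put

$$\zeta_T(c)=T\sum_{\bar a}P(\bar a)\;E\Big\|\frac1T\sum_{t=1}^Tc(\bar b_t)-w_{\bar a}\Big\|^2,\qquad \zeta(c)=\sup_T\zeta_T(c).$$

With a Euclidean norm in place of $\|\cdot\|$, this would equal $\xi(c)$ for every $T$.

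**Proposition 1** *Every process satisfies $\limsup_{k\to\infty}\zeta(c^r_k)\le m-1$.*

*Proof.* By (2), $E|c^r_k|_k^2=m$, and $|w_{\bar a}|_k\ge1$. So $\xi(c^r_k)\le m-1$ in the norm $|\cdot|_k$. Moreover $|w|_k\ge\sum_{\bar b\in O^k}|w(\bar b)|$, and this sum tends to $\|w\|$ uniformly on the unit sphere of $F$. ∎

## 3 History and Related Work

The dependence of learning on the choice of events was analyzed in [14], and later in [18] through error bounds for general characterizers. These methods, ES and the spectral algorithm of [10] are placed in a common framework in [17]. The error bounds in this literature depend on the conditioning of a matrix of word probabilities. We know of no earlier comparison with the best partition.

Proposition 2 adapts volume sampling. That a least squares solution is an average of basic solutions is classical [4]. The variance factor and the stepwise method of proof come from [1; 7]. What we add is the reduction of characterizers to this setting. For two distributions, the sharp order of the information lost by quantization is known [5; 16], and our extremal example likewise uses many separated scales.

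The closest predecessor of our main result is the unbiased vector quantization of Gandikota et al. [9], which rounds a vector randomly to a vertex of an enclosing polytope. Combined with Lewis' change of density [15], it gives variance $O(m^3)$ with $m$ cells, $O(m^2)$ with $2m$ cells, and $O(m^2/\ln m)$ with polynomially many cells. The first of these bounds is inherent in enclosing a ball, because a simplex in $\mathbb R^d$ has circumradius at least $d$ times its inradius. Proposition 3 reaches $O(m^2/\ln m)$ with exactly $m$ cells. Randomly rotated simplices have also been used [11], but they require a fresh partition for each sample, whereas characteristic events form a single partition.

Our proof draws on the determinant arguments behind Lewis' lemma [15] and barycentric spanners [2]. Treating a small exceptional subspace separately is familiar from [6]. The inequality behind our lower bound is known [3], and a related exponential lower bound in $L_1$ appears in [8]. Our contribution there is a binary process of the right dimension and the passage to learning error.

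## 4 Reverse Characterizers Are Averages of Characteristic Events

We first keep the length $k$ fixed. Let $\kappa$ be the number of words in $O^k$ that have positive probability.

**Proposition 2** *Let $m\le n\le\kappa$.*

1. *There is a random characterizer $c$ of length $k$ and size at most $n$ such that, for every Euclidean norm,*
$$E\,c=c_k^r,\qquad E\,\xi(c)\le\frac{\kappa-m+1}{n-m+1}\,\xi(c_k^r).$$
2. *The factor is optimal for all $m,n,\kappa$. It is the supremum, over processes and Euclidean norms, of $\min_c\xi(c)/\xi(c^r_k)$, where $c$ has length $k$ and size at most $n$.*

The proof is in Appendix A. For $n=m$ it shows that the target of ES lies in the convex hull of the event characterizers.

The proof also yields an algorithm. Start with one cell per word, and repeatedly join the two cells for which the least attainable $\xi$ increases least. This attains the stated factor deterministically. It is a variant, with a guarantee, of the joining heuristic in [13, Appendix I].

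## 5 Good Characteristic Events for Every Process

The factor in Proposition 2 can grow exponentially with $k$. We now give a bound that depends on the dimension alone. Put

$$\Lambda(m,n)=\frac{m^2}{\min\{m,\ln n\}} .$$

The letter $K$ denotes absolute constants. The core of the argument does not involve processes.

**Proposition 3** *Let $F$ be an $m$-dimensional space of finite signed measures that contains a probability measure, and let $n\ge m\ge2$. There are measurable functions $h_1,\dots,h_n\ge0$ with sum 1, members $c_1,\dots,c_n$ of $F$ of mass 1, and a probability measure $Q$, such that*

$$w=\sum_{i=1}^n\Big(\int h_i\,dw\Big)c_i\quad\text{for all }w\in F,\qquad\max_i\|c_i\|_Q^2\le K\Lambda(m,n).$$

The proof is in Appendix B. The hard case is $n=m$, where the $c_i$ are obtained by inverting a square matrix and there is no redundancy to stabilize the inverse. We proceed in three moves:

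1. We maximize a product of two determinants. The first belongs to the cells. The second keeps part of the sample space in reserve, and it also produces the measure $Q$.
2. If many independent directions were badly resolved, new cells cut from the reserve along spherical caps would increase the product. The height of these caps gives the logarithm.
3. The few remaining bad directions are repaired by assigning large cells to them.

For example, any mixture of $m$ known distributions can be learned to total variation error $\delta$ from $O(m^2/(\delta^2\ln m))$ samples, each passed through the same randomized quantizer with $m$ outputs.

In a stationary process, later symbols can supply the randomization. This gives our main result, which is proved in Appendix C.

**Proposition 4** *For every stationary $m$-dimensional process and every $n\ge m$, there are a characterizer $c$ of size at most $n$ and a probability measure $Q$ such that*

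$$\zeta(c)\le\max_{\bar b}\|c(\bar b)\|_Q^2\le K\Lambda(m,n).$$

*In particular, there are characteristic events with $\zeta\le Km^2/\ln m$.*

These events also make the interpretable OOM a faithful picture of the process. If $|w|_1=\sum_i|w(B_i)|$ is the $\ell_1$ norm in its coordinates, then $w=\sum_iw(B_i)e_i$ gives

$$|w|_1\le\|w\|\le K\frac{m}{\sqrt{\ln m}}\,|w|_1\qquad(w\in F).\tag{3}$$

So two states that nearly agree on the $m$ events nearly agree on every event in the infinite future.

## 6 Consequences for the Basic Learning Algorithm

The reversed process also has dimension $m$. Its state space $F'$ consists of measures on pasts, and indicative events are its characteristic events. Let $c$ and $c'$ be characterizers of the process and of its reversal. Given $T$ independent windows of the process, let $\hat V$ and $\hat W_x$ be the sample means of

$$c(X_0X_1\dots)\otimes c'(\dots X_{-1})\qquad\text{and}\qquad1_{\{X_0=x\}}\,c(X_1X_2\dots)\otimes c'(\dots X_{-1}).$$

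The learning equation is $\hat\tau_x\hat V=\hat W_x$, with operators acting on the first factor. For characterizers of size $m$ this is the basic algorithm. With reverse characterizers on both sides, it is the square-root weighted ES equation of [13] with exact weights.

We measure the model error by its effect on the probabilities of sequences:

$$\Delta=\lim_{l\to\infty}\sum_{x\in O}\ \sum_{\bar a,\bar b\in O^l}\big|\mathbf 1\tau_{\bar b}\,(\hat\tau_x-\tau_x)\,\tau_{\bar a}w_0\big| .$$

As $T\to\infty$, $\sqrt T\Delta$ converges in distribution. Let $\eta(c,c')$ be the second moment of the limit.

**Proposition 5** *Every stationary $m$-dimensional process has characteristic and indicative events with $\eta\le K\alpha\,m^4/\ln^2m$.*

The proof is in Appendix D. The condition number of $\hat V$ does not occur in the bound, although it still affects how soon the limit is approached.

## 7 A Case Study: A Binary Process with a Faint Echo

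Let $O=\{-1,1\}$ and $0<\epsilon\le1/(16d^2)$. On a basis $w_0,\nu_1,\dots,\nu_d$ with $\mathbf 1w_0=1$ and $\mathbf 1\nu_j=0$, define

$$\tau_sw_0=\tfrac12(w_0+\epsilon s\,\nu_d),\qquad\tau_s\nu_j=\tfrac12\nu_{j-1}\quad(j\ge2),\qquad\tau_s\nu_1=\tfrac12s\,w_0 .\tag{4}$$

This is nearly a fair coin, in which each symbol is faintly echoed $d$ steps later.

**Proposition 6** *Equation (4) defines a stationary process of dimension $m$ with the following properties.*

1. *Every characterizer of size at most $n$, of any length, satisfies $\zeta_T\ge d^2/(24\min\{m,\ln n\})$ for all $T$.*
2. *All characteristic and indicative events, of any lengths, have $\eta\ge d^4/(576\ln^2m)$.*
3. *The reverse characterizers of any lengths at least $d$ have $\eta\le72m^2$.*

The proof is in Appendix E. It also shows that (3) is sharp. Propositions 4 and 6 together give, up to absolute constants and for all $n\ge m\ge2$,

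$$\sup_{\substack{\text{processes of}\\ \text{dimension }m}}\ \ \inf_{\substack{\text{characterizers}\\ \text{of size}\,\le\,n}}\zeta\ \asymp\ \frac{m^2}{\min\{m,\ln n\}} .$$

## 8 Discussion

No search for characteristic events, however thorough, can replace ES. On the echo process, the best events lose a factor of order $m/\ln m$ on each side of the learning equation, and hence $(m/\ln m)^2$ in asymptotic squared model error. Enlarging the partition helps very little: $m^{100}$ events have the same worst-case order as $m$ events.

On the other hand, the error of the best events is bounded by a polynomial in the dimension, even for arbitrarily ill-conditioned processes.

Two questions remain. Proposition 4 uses long words to remove randomization, and we do not know whether the same order is attainable with short ones. We also do not know whether Propositions 5 and 6 carry over to overlapping windows in a single training string.

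## Appendix A: Proof of Proposition 2

**Part 1.** For functions $f,g$ on $O^k$ put $\mathcal E(f,g)=\sum_{\bar a}P(\bar a)\operatorname{Cov}(f,g\mid\bar a)$. If $f,g$ are constant on the cells of a partition $B_1,\dots,B_l$, then

$$\mathcal E(f,g)=\sum_{i<j}t_{ij}\,\partial_{ij}f\,\partial_{ij}g,\qquad t_{ij}=\sum_{\bar a}P(\bar a)P(B_i\mid\bar a)P(B_j\mid\bar a),$$

where $\partial_{ij}f=f(B_i)-f(B_j)$. Likewise $\xi(c)=\sum_{i<j}t_{ij}|\partial_{ij}c|^2$ for a characterizer that is constant on the cells.

Let $Z$ be the space of real functions $z$ that are constant on the cells and satisfy $\sum_{\bar b}w(\bar b)z(\bar b)=0$ for all $w\in F$. For $z\in Z$ we have $\mathcal E(z,g)=E_P[zg]$, so $\mathcal E$ is an inner product on $Z$.

We maintain a partition and a characterizer $c$, constant on its cells, with $\mathcal E(z,c)=0$ for all $z\in Z$. The existence of $c$ implies $\dim Z=l-m$. By (2), the singletons and $c^r_k$ are a valid start.

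Let $l>m$. Define $z_{ij}\in Z$ by $\mathcal E(z_{ij},z)=\partial_{ij}z$ for all $z\in Z$, and put $r_{ij}=\mathcal E(z_{ij},z_{ij})$. Summing over an orthonormal basis of $Z$ gives $\sum t_{ij}r_{ij}=l-m$. With probability $t_{ij}r_{ij}/(l-m)$, join $B_i$ and $B_j$ and replace $c$ by

$$\tilde c=c-z_{ij}\,\partial_{ij}c/r_{ij}.$$

This is a characterizer, because $z_{ij}\in Z$ and $\partial_{ij}c$ has mass zero. It satisfies $\partial_{ij}\tilde c=0$, and it is orthogonal to every $z\in Z$ with $\partial_{ij}z=0$. So the invariant is preserved. Furthermore,

$$\xi(\tilde c)=\xi(c)+|\partial_{ij}c|^2/r_{ij},\qquad\text{hence}\qquad E\,\xi(\tilde c)\le\frac{l-m+1}{l-m}\,\xi(c).$$

The coordinates of $\sum t_{ij}z_{ij}\partial_{ij}c$ lie in $Z$, and its inner product with any $z\in Z$ is $\mathcal E(z,c)=0$. So this sum vanishes, and $E\tilde c=c$. Iterating from $l=\kappa$ down to $l=n+1$ proves part 1.

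**Part 2.** Take $O=\{0,\dots,\kappa-1\}$, pasts and futures of length 1, and a distribution $p_j$ proportional to $\epsilon^j$. The functions $\chi_j=(1_{\{j\}}-p_j)/\sqrt{p_j}$, $j\ge1$, are centered, and their Gram matrix in $L^2(p)$ tends to the identity as $\epsilon\to0$. With $q=\kappa-m+1$, define $f:O\to\mathbb R^d$ by

$$f_1=(\chi_1+\dots+\chi_q)/\sqrt q,\qquad f_i=\chi_{q+i-1}\quad(2\le i\le d).$$

For small $\epsilon$, the Markov chain $P(b\mid a)=p_b(1+\epsilon^\kappa\langle f(a),f(b)\rangle)$ has stationary law $p$ and dimension $m$, and $P(b\mid a)=p_b(1+O(\epsilon))$.

A member of $F$ has first-symbol density $x_0+\langle x,f\rangle$ with respect to $p$. Give it the squared norm $x_0^2+x^\top Hx$, where $H=\operatorname{diag}(1,\delta,\dots,\delta)$. Characterizers correspond to maps $\gamma:O\to\mathbb R^d$ with $E\gamma=0$ and $E\gamma f^\top=I$, and

$$\xi=(1+O(\epsilon))\operatorname{tr}(H\,E\gamma\gamma^\top).$$

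The reverse characterizer has $\gamma=(Eff^\top)^{-1}f$, so its error tends to $\operatorname{tr}H$.

If $\gamma$ is constant on the cells of a partition $\mathcal B$, the matrix Cauchy–Schwarz inequality gives $E\gamma\gamma^\top\succeq G^{-1}$, where $G$ is the Gram matrix of $E[f\mid\mathcal B]$. For $j$ in the cell $B$, the squared norm of $E[\chi_j\mid\mathcal B]$ is $p_j/p(B)-p_j$. This tends to 1 if $j=\min B$, and to 0 otherwise. Hence

$$G\to\operatorname{diag}(u/q,\iota_2,\dots,\iota_d),$$

where $u$ counts the cell minima in $\{1,\dots,q\}$ and $\iota_i\in\{0,1\}$. Since 0 is a cell minimum, $u+\sum\iota_i\le n-1$. If the limit is singular, then $\xi\to\infty$. Otherwise $u\le n-m+1$, and $\liminf\xi\ge q/(n-m+1)$. There are only finitely many partitions, so letting $\epsilon\to0$ and then $\delta\to0$ finishes the proof. ∎

## Appendix B: Proof of Proposition 3

Let $P\in F$ be a probability measure, and let $F_0$ be the $d$-dimensional subspace of members of mass zero. We identify measures with their densities with respect to a finite measure $\pi$ that dominates $F$. A basis of $F_0$ is then a function $\nu$ with values in $\mathbb R^d$.

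**Step 1. Two determinants.** Consider measurable maps $(g,\psi)$ into the compact convex set

$$D=\Big\{(g,\psi)\in\mathbb R^d\times\mathbb R^d:\ g\ge0,\ \ \sum_ig_i+|\psi|^2/d\le1\Big\},$$

and maximize

$$\Phi(g,\psi)=\Big|\det\int g\nu^\top d\pi\Big|\cdot\Big|\det\int\psi\nu^\top d\pi\Big| .$$

A maximizer exists by weak\* compactness. The maximum is positive: take bounded functions biorthogonal to $\nu$, add constants to make them non-negative, and scale them down.

Fix a maximizer. Let $\rho,\chi$ be the bases of $F_0$ with $\int g\rho^\top d\pi=\int\psi\chi^\top d\pi=I$. The derivative of $\ln\Phi$ in the direction $(g',\psi')$ is $\int(\langle g',\rho\rangle+\langle\psi',\chi\rangle)\,d\pi$. Therefore, at almost every point, $(g,\psi)$ maximizes the integrand over $D$. The Karush–Kuhn–Tucker conditions give a multiplier $\lambda\ge0$ with

$$\chi=2\lambda\psi/d,\qquad\langle g,\rho\rangle=\lambda\sum_ig_i,\qquad\lambda\Big(\sum_ig_i+|\psi|^2/d\Big)=\lambda .$$

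It follows that $\lambda=\langle g,\rho\rangle+\langle\psi,\chi\rangle/2$. So $\lambda$ is measurable and has integral $3d/2$. The measure $R=(2\lambda/d)\pi$ thus has mass 3, and

$$F_0=\{v_x=\langle x,\psi\rangle R:\ x\in\mathbb R^d\},\quad\int\psi\psi^\top dR=I,\quad\int\psi\,dR=0,\quad|\psi|^2\le d .$$

For $Q=(P+R)/4$ we have $\|P\|_Q\le2$ and $\|v_x\|_Q\le2|x|$.

Write $M(h)=\int h\psi\,dR$, so that $\int h\,dv_x=\langle M(h),x\rangle$. It suffices to find functions $h_i\ge0$ with sum 1 and vectors $y_i\in\mathbb R^d$ such that

$$\sum_iy_iM(h_i)^\top=I,\qquad|y_i|^2\le K\Lambda(m,n).\tag{5}$$

Indeed, with $\bar y=\sum_i(\int h_i\,dP)y_i$, the measures $c_i=P+v_{y_i-\bar y}$ then reproduce $P$ and every $v_x$. Steps 2 through 4 treat $n=m$. In Steps 2 and 3 we assume that $d$ exceeds a large absolute constant $d_0$.

**Step 2. The exceptional subspace.** Let $x_1,\dots,x_d$ be the basis dual to $M(g_1),\dots,M(g_d)$, and put $\theta=400d/\sqrt{\ln d}$. Choose $S\subseteq\{1,\dots,d\}$ to maximize

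$$\operatorname{vol}(x_i:i\in S)\,/\,\theta^{|S|},$$

where vol is the volume of the spanned parallelepiped, and equals 1 for the empty set. Let $l=|S|$, let $L$ be the span of the $x_i$ with $i\in S$, and let $\Pi$ be the orthogonal projection on $L$. Adding or removing one index gives

$$|x_j-\Pi x_j|\le\theta\quad(j\notin S),\qquad|\Pi M(g_i)|\le1/\theta\quad(i\in S).\tag{6}$$

For the second inequality, note that the $\Pi M(g_i)$, $i\in S$, form the dual basis in $L$. So $1/|\Pi M(g_i)|$ is the distance of $x_i$ from the span of the other $x_j$, $j\in S$.

**Step 3. We have $l<d^{1/4}$.** Suppose otherwise. Put $r=\lceil l/2\rceil$ and $\sigma=\sqrt{\ln d}/(62d)$. We construct functions $f_1,\dots,f_r\ge0$ with

$$\sum_af_a\le\frac{|\psi|^2}{2d},\qquad\int f_a\,dR=\frac1{8d},$$

such that each $N_a=\Pi M(f_a)$ has distance at least $\sigma$ from the span of its predecessors.

Given $f_1,\dots,f_{a-1}$, let $L_a$ be the orthogonal complement of $N_1,\dots,N_{a-1}$ in $L$, with projection $\Pi_a$. Its dimension $p=l-a+1$ satisfies $p\ge l/2\ge a-1$. Put

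$$U=\{|\Pi_a\psi|^2\ge p/6\},\qquad s=\frac{|\psi|^2}{2d}-\sum_{b<a}f_b\ge0 .$$

Since $\int|\Pi_a\psi|^2dR=p$ and $R$ has mass 3, we have $\int_U|\psi|^2dR\ge p/2$. Hence

$$\int_Us\,dR\ge\frac p{4d}-\frac{a-1}{8d}\ge\frac p{8d}.$$

For large $p$, a uniform unit vector in $\mathbb R^p$ has first coordinate at least $\sqrt{\ln p/(2p)}$ with probability at least $1/p$. To see this, normalize a standard Gaussian vector. Its first coordinate exceeds $\sqrt{\ln p}$ with probability of order $(p\ln p)^{-1/2}$. Independently, the other coordinates have squared length at most $p$ with probability tending to $1/2$.

Averaging over unit vectors in $L_a$, we therefore find a unit vector $y\in L_a$ for which

$$C=\big\{\langle y,\psi\rangle\ge\sqrt{(\ln p)/12}\big\}\qquad\text{satisfies}\qquad\int_Cs\,dR\ge\frac1{8d}.$$

Let $f_a$ be the multiple of $s1_C$ with integral $1/(8d)$. Then $f_a\le s$. As $\ln p\ge(\ln d)/5$, we get $\langle y,N_a\rangle\ge\sqrt{(\ln d)/60}\,/(8d)\ge\sigma$. This completes the construction.

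For $J\subseteq S$ with $|J|=r$, let $A_J=(\langle N_a,x_j\rangle)_{a\le r,\,j\in J}$. Expanding $N_a=\sum_{i\in S}\langle N_a,x_i\rangle\Pi M(g_i)$ and using (6), we obtain

$$\sigma^r\le|N_1\wedge\dots\wedge N_r|\le\theta^{-r}\sum_J|\det A_J| .$$

There are at most $2^l\le4^r$ sets $J$. One of them therefore has $|\det A_J|\ge(\sigma\theta/4)^r\ge1.6^r$.

Now replace the functions $g_j$, $j\in J$, by $f_1,\dots,f_r$, and replace $\psi$ by $(1-\beta)\psi$, where

$$\beta=d\sum_af_a/|\psi|^2\le1/2\qquad(\beta=0\text{ where }\psi=0).$$

The new pair takes values in $D$, because $(1-\beta)^2|\psi|^2/d\le|\psi|^2/d-\sum_af_a$.

The first factor of $\Phi$ is multiplied by $|\det A_J|$. The second is multiplied by $\det(I-\Gamma)$, where $\Gamma=\int\beta\psi\psi^\top dR$. Since $0\preceq\Gamma\preceq I/2$ and $\operatorname{tr}\Gamma=r/8$, we have $\det(I-\Gamma)\ge e^{-r/4}$. But $1.6\,e^{-1/4}>1$, which contradicts the maximality of $\Phi$.

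**Step 4. Repair.** If $d\le d_0$, take $S=\{1,\dots,d\}$, $l=d$ and $L=\mathbb R^d$ instead. Let $(u_i)_{i\in S}$ be an orthonormal basis of $L$, and define

$$\begin{aligned}h_i&=\frac{1+\langle u_i,\psi\rangle/\sqrt d}{4l},&y_i&=4l\sqrt d\,u_i&&(i\in S),\\ h_j&=g_j/2,&y_j&=2(x_j-\Pi x_j)&&(j\notin S).\end{aligned}$$

These $d$ functions are non-negative and have sum at most 1. We have $M(h_i)=u_i/(4l\sqrt d)$ for $i\in S$, and $M(h_j)=M(g_j)/2\perp L$ for $j\notin S$. Hence $y_1,\dots,y_d$ is dual to $M(h_1),\dots,M(h_d)$. Add $h_m=1-\sum_{i\le d}h_i$ and $y_m=0$.

By (6) and Step 3, all $|y_i|$ are at most $\max\{4d^{3/4},2\theta\}$ if $d>d_0$. Otherwise they are at most $4d_0^{3/2}$. This proves (5) for $n=m$.

**Step 5. More cells.** If $n<25m^2$, then $\ln n\le7\ln m$, and the solution for $n=m$ suffices. Otherwise we use the polytope method of [9]. Put

$$b=\min\{d,\lfloor\log_5(n/d)\rfloor\}\ge\tfrac14\min\{m,\ln n\}.$$

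Split the coordinates into $q=\lceil d/b\rceil$ blocks of size at most $b$. In each block take a $\frac12$-net of the unit sphere with at most $5^b$ points. Its convex hull contains the ball of radius $\frac12$ in that block.

Let the $y_i$ be these at most $n$ points, multiplied by $2\sqrt{qd}$. Their convex hull contains the ball of radius $\sqrt d$. Using a triangulation of the hull, write $\psi=\sum_ih_iy_i$ with measurable convex weights. Then $\sum_iy_iM(h_i)^\top=\int\psi\psi^\top dR=I$ and $|y_i|^2=4qd\le8d^2/b$. ∎

## Appendix C: Proof of Proposition 4

The first inequality holds because $\|\cdot\|_Q$ is a Euclidean norm that dominates $\|\cdot\|$. For the second, note that stationarity gives $w_{\bar a}\le P/P(\bar a)$. So every member of $F$ has a bounded density with respect to $P$.

**Atoms.** We first arrange that the functions $h_i$ of Proposition 3 take only the values 0 and 1 on atoms of $P$. By Poincaré recurrence, an atom is a periodic sequence $\omega=\bar u^\infty$. Then

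$$w_{\bar u^j}(\{\omega\})=P(\{\omega\})/P(\bar u^j)\to1,$$

so the point mass $\delta_\omega$ lies in $F$. Thus there are $s\le m$ atoms, and $F$ is the direct sum of their span and a space $F_*$ of atomless measures of dimension $m-s$. If $s<m$, then $F_*$ contains the normalized atomless part of $P$.

Suppose $s\ge1$. Give each atom its own cell, with value $\delta_\omega$. On the remaining sequences apply Proposition 3 to $F_*$ with $n-s$ cells; the cases $m-s\le1$ are trivial. Mix the resulting $Q$, if there is one, in equal parts with the uniform law on the atoms. Then $\|\delta_\omega\|_Q^2\le2m$.

For $m-s\ge2$ and $t=m/(m-s)$, we have $\ln n\le\ln t+\ln(n-s)\le2t\ln(n-s)$. Hence $\Lambda(m-s,n-s)\le2\Lambda(m,n)$, and the bound of Proposition 3 persists.

**Rounding.** Assign each $\bar b\in O^k$ independently to a cell $B_i$ with probability $q_i(\bar b)=E_P[h_i\mid\bar b]$. Fix $w\in F$. By martingale convergence, the mean of $w(B_i)$ tends to $\int h_i\,dw$ as $k\to\infty$. Its variance is

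$$\sum_{\bar b}w(\bar b)^2q_i(1-q_i)\le\Big\|\frac{dw}{dP}\Big\|_\infty^2E_P\big[P(\bar b)\,q_i(1-q_i)\big].$$

The integrand tends almost surely to $P(\{\omega\})\,h_i(\omega)(1-h_i(\omega))=0$. So there are partitions for which the maps $\varrho_kw=\sum_iw(B_i)c_i$ converge to the identity on $F$.

These maps preserve total mass. For large $k$, the function that equals $\varrho_k^{-1}c_i$ on $B_i$ is therefore a characterizer of size at most $n$, and its values tend to the $c_i$. ∎

## Appendix D: Proof of Proposition 5

Applying (1) on both sides shows that $V=E\hat V$ is the joint law of future and past, $V(\bar b,\bar a)=P(\bar a\bar b)$, and that $E\hat W_x=\tau_xV$. This tensor has rank $m$, and $\Delta=\sum_x\|(\hat\tau_x-\tau_x)V\|$.

Now $(\hat\tau_x-\tau_x)\hat V$ is the sample mean of the centered variable

$$Y_x=\big[1_{\{X_0=x\}}c(X_1X_2\dots)-\tau_xc(X_0X_1\dots)\big]\otimes c'(\dots X_{-1}).\tag{7}$$

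Since $\hat V\to V$, the family $\sqrt T(\hat\tau_x-\tau_x)V$ converges to a centered Gaussian family $G=(G_x)$ with the covariance of $Y=(Y_x)$. Regard $G$ and $Y$ as signed measures on two-sided sequences, with $x$ at time 0. Then $\eta=E\|G\|^2$.

Let $Q,Q'$ be probability measures on futures and pasts, let $U$ be uniform on $O$, and put $Q_*=\frac12(U\otimes Q+Q)\otimes Q'$. The bracket in (7) is the measure $\delta_{X_0}\otimes c(X_1\dots)-c(X_0\dots)$. Hence

$$\eta\le E\|Y\|_{Q_*}^2\le4E\Big[\big(\alpha\|c(X_1\dots)\|_Q^2+\|c(X_0\dots)\|_Q^2\big)\,\|c'(\dots X_{-1})\|_{Q'}^2\Big].\tag{8}$$

It remains to apply Proposition 4 with $n=m$ to the process and to its reversal. ∎

## Appendix E: Proof of Proposition 6

**The process.** The operator $\tau_1+\tau_{-1}$ fixes $w_0$ and $\mathbf 1$. Put $Z(s_1\dots s_l)=2^l\,\mathbf 1\tau_{s_1\dots s_l}w_0$. From (4), $\nu_j$ vanishes on words shorter than $j$, and

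$$\nu_j(s_1\dots s_l)=2^{-l}s_jZ(s_{j+1}\dots s_l)\qquad(l\ge j).\tag{9}$$

Moreover $Z=1$ for $l\le d$, and otherwise

$$Z(s_1\dots s_l)=Z(s_2\dots s_l)+\epsilon s_1s_{d+1}Z(s_{d+2}\dots s_l).$$

Since $(1-2\epsilon)^{-d}\le2$, induction shows that $Z>0$ and that prepending a symbol multiplies $Z$ by a number in $[1-2\epsilon,1+2\epsilon]$. So (4) defines a stationary process. Its states span the given basis, and the basis measures are independent by (9). Thus the dimension is $m$.

Unrolling the recursion expresses $Z$ as the sum of $\prod\epsilon s_is_{i+d}$ over all families of disjoint intervals $[i,i+d]$. Hence the process equals its own reversal.

Let $\phi_j=d\nu_j/dP$ and $s=(s_1,\dots,s_d)$. By (9), $|\phi_j-s_j|\le4d\epsilon$, so $|\phi-s|\le1/4$. The coefficient of $\nu_j$ in $w_{\bar a}$ is either zero or of the form $\pm\epsilon Z(\bar a')/Z(\bar a)$, where $\bar a'$ is $\bar a$ with at most $d$ final symbols deleted. Its absolute value is thus at most $2\epsilon$. It follows that

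$$\tfrac12P\le w_{\bar a}\le\tfrac32P\qquad\text{for all }\bar a.\tag{10}$$

Under $P$ the vector $s$ is uniform. On the first $d$ symbols, $w=x_0w_0+\sum_jx_j\nu_j$ has density $f=x_0+\langle x,s\rangle$. From $Ef^4\le3(Ef^2)^2$ and Hölder's inequality we get

$$\|w\|^2\ge(x_0^2+|x|^2)/3.\tag{11}$$

**Part 1.** Write $c=w_0+\sum_j\gamma_j\nu_j$. Equation (1) says that $E\gamma=0$ and $E\gamma\phi^\top=I$. Let $\mathcal B$ be the partition defined by $c$. For a cell $B$ and $y=E[s\mid B]$, Jensen's inequality gives

$$e^{|y|^2}\le E[e^{\langle y,s\rangle}\mid B]\le e^{|y|^2/2}/P(B).$$

Therefore $E|E[s\mid\mathcal B]|^2\le\min\{d,2\ln n\}$. With $\ell=\min\{m,\ln n\}$ this yields $E|E[\phi\mid\mathcal B]|^2\le(\sqrt{2\ell}+1/4)^2\le4\ell$. Since $d=E\langle\gamma,E[\phi\mid\mathcal B]\rangle$, Cauchy–Schwarz gives

$$E|\gamma|^2\ge d^2/(4\ell).\tag{12}$$

By (10), the variance of $\gamma$ under any state is at least half of this. Now (11) gives $\zeta_T\ge d^2/(24\ell)$. For $n=m$, (11) and (12) also give $\max_i\|e_i\|\ge d/\sqrt{12\ln m}$, so (3) is sharp.

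**Part 2.** Let $\gamma,\gamma'$ be the coordinates of $c,c'$. For $1\le p,q\le d$, let $Y_{pq}$ and $G_{pq}$ be the integrals of the product of the symbols at times $-p,0,q$ against $Y$ and $G$.

On $d+1$ symbols, $w_0$ has density $1+\epsilon s_1s_{d+1}$ and $\nu_j$ has density $s_j$ with respect to the uniform law. So (7) gives

$$Y_{pq}=\gamma'_p(\dots X_{-1})\,\big(X_0\gamma_q(X_1\dots)-\epsilon1_{\{q=d\}}\big).$$

By (10), the law of $X_0X_1\dots$ given the past is at least $\frac14U\otimes P$. Together with (12) for both directions,

$$\sum_{p,q}EG_{pq}^2=\sum_{p,q}EY_{pq}^2\ge\tfrac14E|\gamma'|^2\,E|\gamma|^2\ge\frac{d^4}{64\ln^2m}.$$

On $d$ past and $d$ future symbols, $G_1-G_{-1}$ has a density that is affine in each of the two groups, with mixed coefficients $G_{pq}$. Applying the fourth moment bound twice, with Minkowski's inequality, shows that such a function $f$ satisfies $Ef^4\le9(Ef^2)^2$. Hence $\|G\|^2\ge\frac19\sum G_{pq}^2$, which proves part 2.

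The loss is not an artefact of the coordinates of the estimate. A first-order change of basis adds to $G$ a measure of the form $J(\bar b,\bar ax)-J(x\bar b,\bar a)$ with $J\in F\otimes F'$. This leaves $G_{pq}$ unchanged for $p,q<d$, and these entries alone give the same bound with $d-1$ in place of $d$.

**Part 3.** For $k\ge d$, the bound $|\phi-s|\le1/4$ gives $\|w\|_P\le\frac54|w|_d\le\frac54|w|_k$ on $F$. Thus $E\|c_k^r\|_P^2\le2m$, and likewise for the reversal. Take the stationary laws as $Q$ and $Q'$ in (8), and use (10). This gives $\eta\le4\cdot3\cdot\frac32\cdot(2m)^2=72m^2$. ∎
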